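\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\TT}{\mathrm{TT}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\remend}{\unskip\hfill\hbox{$\bullet$}}

\title{\LARGE \bf Event-Triggering Is Worth One Coefficient: Long Inter-Event Times for Single-Input Linear Systems with Real Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polynomial factors, the least ultimate bound that parameterized control can guarantee with long inter-event times. The plant is a stabilizable continuous-time linear system with one input and a disturbance of known bound. Between events, the input is a polynomial with $r$ coefficients or, more generally, is produced by a fixed linear generator of order $r$ without exponentially growing modes. Suppose that the unstable eigenvalues $h_1\ge h_2\ge\cdots$ are real. Over all causal controllers with minimum or average inter-event time $T$, the least ultimate bound is $e^{ET+O(\log T)}$. The exponent $E$ equals $h_1+h_{r+1}+h_{2r+1}+\cdots$ for time-triggering, $h_1+h_{r+1}+h_{2r+2}+\cdots$ for self-triggering, and $h_1+h_{r+2}+h_{2r+3}+\cdots$ for event-triggering. Thus event-triggering is worth exactly one coefficient. The advantage disappears if events are tied to a fixed clock. Under a minimum inter-event time, it also disappears if the state must converge whenever the disturbance stops. For arbitrary spectra we give upper and lower bounds. They show that, with a zero-order hold, event-triggering beats every time-triggered controller by an exponential factor as soon as there are two unstable modes.
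\end{abstract}

\section{INTRODUCTION}

A networked controller can reduce the number of its transmissions in two ways. It can choose when to transmit, as in event-triggered control (ETC), or it can put more into each packet. Event-triggered parameterized control (ETPC) does both: at each event, the actuator receives the coefficients of an input signal in a fixed basis. Rajan, Parmeshwar and Tallapragada~\cite{RPT} design such a controller for linear systems with bounded disturbances, and they guarantee an ultimate bound together with a minimum inter-event time. This raises a basic question. What is the best possible relation between these two guarantees, and how much of it is due to the coefficients and how much to the trigger? We answer this question for long inter-event times and single-input plants with real unstable eigenvalues.

\subsection{Literature Review}

Classical ETC~\cite{Tab} and self-triggered control~\cite{AT} use a zero-order hold (ZOH), whereas model-based ETC~\cite{GA} runs a plant model at the actuator. ETPC was introduced in~\cite{RT23} and extended to nonlinear plants in~\cite{RT24}. The discrete-time design in~\cite{RPT} guarantees an inter-event time $M$ whenever an optimization problem with $M$ Lyapunov constraints is feasible. In its simulations, inter-event times grow with the polynomial degree. These works analyze particular designs and do not give converse bounds.

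For stochastic costs, ETC can outperform periodic control~\cite{AB,NO}. The closest worst-case results that we know point the other way. In discrete time, with the controller located at the actuator, Antunes and Hespanha show that even spacing is an optimal schedule~\cite{AH1}. Under technical assumptions, they also show that ETC cannot improve both the $\ell_2$ gain and the transmission rate of periodic control~\cite{AH2}.

The sum of the unstable eigenvalues governs data-rate theorems~\cite{NE,TM} and the limits of quantized sampled-data stabilization~\cite{EM}. Its appearance below for the periodic ZOH is therefore expected, and Proposition~\ref{prop:entropy} adapts the volume argument of data-rate theory. It is also known that event times can carry information to a decoder~\cite{KB,KTCF}. In our setting the actuator decodes nothing from the timing, which helps only through its physical effect on the plant.

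We use several classical ideas. Shifting the switching instants of a periodic signal is the principle of pulse-width modulation. A free node counts as one more multiplicity in Gaussian quadrature~\cite{KS}. The proof of Lemma~\ref{lem:tail} is in the spirit of Yomdin's quantitative Sard theorem~\cite{YC}.

\subsection{Contributions}

The following results concern stabilizable single-input plants, a known disturbance bound and long inter-event times.
\begin{itemize}
\item For real unstable eigenvalues, we find the exact growth exponent of the least ultimate bound under time-, self- and event-triggering, for every number of coefficients (Theorem~\ref{thm:main}). The lower bounds cover all causal controllers and constrain only the average inter-event time. The matching designs guarantee a minimum inter-event time.
\item For arbitrary eigenvalues, the designs remain valid and we prove a weaker lower bound. With a ZOH and at least two unstable modes, event-triggering is exponentially better than time-triggering. It can at best halve the exponent, and it does so when no unstable eigenvalue is real (Corollary~\ref{cor:zoh}).
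\item Our event-triggered design sustains an oscillation inside the ultimate bound. For real unstable eigenvalues and a prescribed minimum inter-event time, we prove that a controller which lets the undisturbed plant come to rest cannot beat the periodic exponent (Theorem~\ref{thm:settle}).
\item For the discrete-time model of~\cite{RPT} with polynomial inputs, we obtain the exact exponent when all eigenvalues of modulus at least one are real and positive (Corollary~\ref{cor:dt}).
\end{itemize}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and induced norms, $|c|$ for the Euclidean norm of the coefficients of a polynomial $c$, and $y^+=\max\{y,0\}$. For an index set $S$, let $V(\xi_S)=\prod_{i<j,\ i,j\in S}(\xi_j-\xi_i)$. The letter $C$ denotes positive constants that may change from line to line. All constants, including those in $O(\cdot)$, depend only on the plant, the basis and the number $\Delta_0$ below. Throughout, $T$ is sufficiently large.

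\section{PROBLEM SETUP}

This section describes the plant, the admissible controllers and the quantity to be determined.

\subsection*{System Dynamics and Control Law}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+bu+d,\qquad x\in\real^n,\ u\in\real .
\end{equation}
\begin{enumerate}[label=\textbf{(A\arabic*)},align=left]
\item The disturbance is measurable and $\norm{d(t)}\le D$ for a known $D>0$. The pair $(A,b)$ is stabilizable, and $A$ has $\nu\ge1$ eigenvalues with positive real part, counted with multiplicity.
\end{enumerate}
We call these eigenvalues \emph{unstable} and denote their real parts by $h_1\ge\dots\ge h_\nu$. We set $h_i=0$ for $i>\nu$ and $H=\sum_ih_i$. By scaling, we take $D=1$ in the design and in all proofs.

Between events, the input is
\begin{equation}\label{eq:law}
u(t)=u_k(t):=\sum_{j=0}^{p}\mathbf a_j(k)\phi_j(t-t_k),\quad t\in[t_k,t_{k+1}).
\end{equation}
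Each packet thus contains $r:=p+1$ coefficients.
\begin{enumerate}[resume,label=\textbf{(A\arabic*)},align=left]
\item The functions $\phi_0,\dots,\phi_p$ form a basis of the solutions of $\psi(d/dt)\phi=0$. Here $\psi$ is a fixed real monic polynomial of degree $r$ with no root of positive real part.
\end{enumerate}
This covers the ZOH, polynomials of degree $p$, and Laguerre and trigonometric bases.

A \emph{scheme} assigns to each pair $(x(0),d)$ event times $0=t_0<t_1<\cdots$, finitely many in each bounded interval, and coefficients $\mathbf a(k)$. It must be measurable and causal: the events in $[0,t]$ and their coefficients depend only on $x(0)$ and on $d$ before time $t$. We distinguish four classes.
\begin{itemize}
\item \emph{Event-triggered} ($\ET$): all schemes.
\item \emph{Self-triggered} ($\ST$): $t_{k+1}$ depends only on $x(0)$ and on $d$ before time $t_k$.
\item \emph{Time-triggered} ($\TT$): the times $t_k$ are fixed in advance. They need not be periodic.
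\item \emph{Clocked} ($\CT$): the times may depend on the state, but they are multiples of some $\Delta\ge\Delta_0$ fixed by the scheme. The number $\Delta_0>0$ does not depend on $T$.
\end{itemize}

\subsection*{Objective}

The \emph{gain} of a scheme is $\sup_{x(0),d}\limsup_{t\to\infty}\norm{x(t)}/D$. Let $J(t)$ be the number of events in $[0,t]$. A scheme has minimum inter-event time (MIET) at least $T$ if $t_{k+1}-t_k\ge T$ always holds. It has average inter-event time (AIET) at least $T$ if $\limsup_{t\to\infty}J(t)/t\le1/T$ always holds. For a class $*$, let $\Gamma^{\min}_*(T)$ and $\Gamma^{\mathrm{av}}_*(T)$ be the infima of the gain under these two constraints. Clearly $\Gamma^{\mathrm{av}}_*\le\Gamma^{\min}_*$. Our goal is to find how they grow with $T$.

To state the answer, we attach a sequence to each class:
\[
(s_1,s_2,s_3,\dots)=\begin{cases}
(r,r,r,\dots)&\text{for }\TT,\ \CT,\\
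(r,r+1,r+1,\dots)&\text{for }\ST,\\
(r+1,r+1,r+1,\dots)&\text{for }\ET.
\end{cases}
\]
The number $s_k$ counts the real parameters with which the $k$th event after a disturbance can respond to it. Define
\begin{equation}\label{eq:E}
i_k=1+s_1+\dots+s_k,\quad \eta_k=h_{i_k},\quad E_*=\sum_{k\ge0}\eta_k,
\end{equation}
where $i_0=1$.

\section{DESIGN OF EVENT-TRIGGERED CONTROLLER}\label{sec:design}

We first show how to cancel an error over several events at a controlled cost. We then use the event time as an additional coefficient.

\subsection{Design of Parameterized Control Law}

Let $\bar x=(x,u,\dot u,\dots,u^{(r-1)})$, with the last $r$ entries zero before $t_0$. By (A2), $\dot{\bar x}=\bar A\bar x+(d,0)$ between events, and the eigenvalues of $\bar A$ are those of $A$ and the roots of $\psi$. Let $\bar b$ be the last unit vector. The vectors $\bar b,\dots,\bar A^{r-1}\bar b$ span the last $r$ coordinates. Choosing $\mathbf a(k)$ is therefore the same as adding $a_k(\bar A)\bar b$ to $\bar x$, for a real polynomial $a_k$ of degree less than $r$.

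A left eigenvector of $\bar A$ that annihilates $\bar b$ annihilates these $r$ vectors, so it comes from a left eigenvector of $A$ that annihilates $b$. Hence $(\bar A,\bar b)$ is stabilizable. Let $y\in\real^N$ be the spectral component of $\bar x$ for the eigenvalues with nonnegative real part. Then
\begin{equation}\label{eq:y}
\dot y=Fy+\tilde d,\qquad y(t_k)=y(t_k^-)+a_k(F)g,
\end{equation}
where $(F,g)$ is controllable and $\norm{\tilde d}\le C$. Moreover, $\norm{e^{-tF}}\le C(1+|t|)^{N-1}$ for $t\ge-1$.

Let $q\le N$ be the least index with $i_q>N$, and put
\[
\sigma_0=1,\qquad \sigma_k=e^{(\eta_0+\dots+\eta_{k-1})T},\quad 1\le k\le q .
\]
Thus $\sigma_q=e^{E_*T}$.

\begin{lem}\label{lem:interp}\thmtitle{Weighted cancellation}
Every interval $[T_0,T_0+1]$ with $T_0$ large contains a number $T$ for which the following statements hold with $\kappa=T^C$.
\begin{itemize}
\item $\norm{(I+e^{-TF})^{-1}}\le\kappa$.
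\item For each of the three sequences $(s_k)$, there is a linear map from vectors $v_0,\dots,v_q\in\real^N$ to real polynomials $c_1,\dots,c_q$, with $\deg c_k<s_k$, such that
\begin{align}
\sum_{k=1}^qe^{-kTF}c_k(F)g&=\sum_{k=0}^qe^{-kTF}v_k,\label{eq:interp}\\
\max_k|c_k|/\sigma_k&\le\kappa\max_k\norm{v_k}/\sigma_k.\label{eq:weights}
\end{align}
\end{itemize}
\end{lem}

\begin{proof}
Order $\mathbb C$ by real part and then by imaginary part. List the eigenvalues of $F$ as $\lambda_1\succeq\dots\succeq\lambda_N$, so that $\operatorname{Re}\lambda_i=h_i$. Let $I_\mu=\{i:\lambda_i=\mu\}$ and $B_k=\{i\le N:i_{k-1}\le i<i_k\}$. Write $k(i)=k$ for $i\in B_k$.

By controllability, sending $f(F)g$ to the numbers $f^{(j)}(\mu)$, $j<|I_\mu|$, for entire $f$, is a linear change of coordinates. We number the coordinates so that the $i$th belongs to $\lambda_i$. We seek $c_k$ of degree less than $|B_k|$. Then~\eqref{eq:interp} is a square system. In the new coordinates, its matrix $M(T)$ has one column for each function $\lambda^je^{-kT\lambda}$, $j<|B_k|$.

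\emph{Step 1: the determinant.} Consider finite sums $\sum_\omega P_\omega(T)e^{\omega T}$ with distinct exponents $\omega$ and polynomials $P_\omega$. Call such a sum \emph{regular} if all $\operatorname{Re}\omega\le0$ and $P_\omega\ne0$ for some $\omega$ with $\operatorname{Re}\omega=0$. We claim that
\[
f(T):=e^{T\sum_ik(i)\lambda_i}\det M(T)
\]
is regular. For free variables $\xi_1,\dots,\xi_N$, Laplace expansion gives
\begin{equation}\label{eq:laplace}
\det[\xi_i^je^{-kT\xi_i}]=\sum_S\pm\prod_{k=1}^qV(\xi_{S_k})\,e^{-kT\sum_{i\in S_k}\xi_i}.
\end{equation}
Here $S$ runs over the ordered partitions of $\{1,\dots,N\}$ with $|S_k|=|B_k|$. Apply the differential operator $\mathcal D=\prod_\mu V(\partial_{I_\mu})$ and set $\xi=\lambda$. The left side becomes $\det M(T)\prod_\mu|I_\mu|!$. The term of $S$ becomes a polynomial in $T$ times $e^{-T\Sigma(S)}$, where $\Sigma(S)=\sum_kk\sum_{i\in S_k}\lambda_i$.

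If $\lambda_i\succ\lambda_j$ and $i$ lies in a later part than $j$, exchanging them strictly decreases $\Sigma$. Hence $\Sigma(S)\succeq\Sigma(B)$, with equality exactly when $S$ arises from $B$ by permutations within the sets $I_\mu$. All such $S$ contribute equally, because $\mathcal D$ and~\eqref{eq:laplace} are both alternating under these permutations.

It remains to see that the term of $B$ is nonzero. Its polynomial factor is the value at $\xi=\lambda$ of
\[
\prod_\mu\prod_{\substack{i<j\\ i,j\in I_\mu}}\bigl(\partial_j-\partial_i-T(k(j)-k(i))\bigr)\prod_kV(\xi_{B_k}).
\]
Take the multiple of $T$ from each factor with $k(i)\ne k(j)$. This gives the highest power of $T$. Its coefficient is a nonzero multiple of $\prod_k[\prod_\mu V(\partial_{I_\mu\cap B_k})\,V(\xi_{B_k})]$. Each bracket is a nonzero multiple of a confluent Vandermonde determinant, so it is nonzero. This proves the claim.

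\emph{Step 2: the choice of $T$.} A regular sum equals $T^l(f_0(T)+O(1/T))$ for some $l\ge0$ and some nonzero trigonometric sum $f_0$. Translation preserves the moduli of the coefficients of $f_0$. By equivalence of norms, $\max_{[T_0,T_0+1]}|f_0|\ge1/C$ for all $T_0$.

Products of regular sums are regular. Multiply the three functions $f$ and the regular sum $\det(I+e^{-TF})=\prod_i(1+e^{-T\lambda_i})$. Choose $T\in[T_0,T_0+1]$ where the product has modulus at least $1/C$. Each factor has modulus at most $T^C$, so each has modulus at least $T^{-C}$. Cramer's rule gives the first statement.

\emph{Step 3: scaling.} The ratio of $\sigma_ke^{-kTh_i}$ to $\sigma_{k-1}e^{-(k-1)Th_i}$ is $e^{(\eta_{k-1}-h_i)T}$. It is at least one for $k\le k(i)$ and at most one otherwise. Therefore
\[
\alpha_i:=\max_{0\le k\le q}\sigma_ke^{-kTh_i}=\sigma_{k(i)}e^{-k(i)Th_i}.
\]
Divide row $i$ of $M(T)$ by $\alpha_i$, and multiply the columns of $c_k$ by $\sigma_k$. The resulting matrix has entries $O(T^N)$ and a determinant of modulus $|f(T)|\ge T^{-C}$. Its inverse thus has norm at most $T^C$. The $i$th coordinate of $e^{-kTF}v_k$, divided by $\alpha_i$, is $O(T^N\norm{v_k}/\sigma_k)$. This proves~\eqref{eq:weights}. The solution is unique and~\eqref{eq:interp} is real, so the solution is real.
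\end{proof}

\subsection{Design of Event-Triggering Rule}

Fix $T$ as in Lemma~\ref{lem:interp}. Shifting an event has an appreciable effect only if the jump at that event is large. We therefore impose nominal jumps $\rho_kF^{r-1}g$ at the times $kT$, where
\[
\rho_k=(-1)^k(R+2^{-k}R')
\]
and $R,R'>0$ are design parameters. The sequence
\begin{align*}
y_k^\circ=-(-1)^k\bigl[&R(I+e^{-TF})^{-1}\\
&+2^{-k}R'(I+\tfrac12e^{-TF})^{-1}\bigr]F^{r-1}g
\end{align*}
satisfies $y^\circ_{k+1}=e^{TF}(y_k^\circ+\rho_kF^{r-1}g)$.

The controller computes a correction $c_k(\lambda)=c_k^\flat(\lambda)+c_k^\sharp\lambda^r$, with $\deg c_k^\flat<r$. This has one coefficient more than a packet can hold. The extra coefficient determines the event time:
\begin{equation}\label{eq:ETR}
t_k=kT-c_k^\sharp/\rho_k,\qquad a_k(\lambda)=\rho_k\lambda^{r-1}+c_k^\flat(\lambda).
\end{equation}
Referred to time $kT$, the resulting jump is
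\[
e^{-(t_k-kT)F}a_k(F)g=\rho_kF^{r-1}g+\Psi_k(c_k),
\]
where $\Psi_k(c)=c(F)g+\rho_k\mathcal N(c/\rho_k)$ and
\[
\mathcal N(c)=e^{c^\sharp F}\bigl(F^{r-1}+c^\flat(F)\bigr)g-F^{r-1}g-c(F)g .
\]
The map $\mathcal N$ is smooth and independent of $T$. It vanishes when $c^\sharp=0$, and its derivative $\mathcal N'$ vanishes at $0$. For $\TT$ and $\CT$ we simply use $R=R'=0$, $t_k=kT$ and $\Psi_k(c)=c(F)g$.

The controller reads the state at times $\tau_k$. We take $\tau_0=0$. For $k\ge1$, we take $\tau_k=kT-\frac12$ for $\ET$ and $\tau_k=t_k$ for the other classes. As long as $|t_k-kT|\le\frac12$, the error $e_k=e^{-(\tau_k-kT)F}y(\tau_k^-)-y_k^\circ$ obeys
\begin{equation}\label{eq:err}
e_{k+1}=e^{TF}\bigl(e_k+\Psi_k(c_k)+d_k\bigr).
\end{equation}
Here $d_k=\int_{\tau_k}^{\tau_{k+1}}e^{-(t-kT)F}\tilde d\,dt$, so $\norm{d_k}\le\bar d:=CT^N$.

The controller stores a \emph{plan} $(c_j)_{j\ge k}$, initially zero. It tries to maintain
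\begin{equation}\label{eq:plan}
e_k+\sum_{j\ge k}e^{-(j-k)TF}\Psi_j(c_j)=0 .
\end{equation}
It executes $c_k$, and at $\tau_{k+1}$ it computes the residual
\[
\varepsilon_k=e^{-TF}e_{k+1}+\sum_{j>k}e^{-(j-k)TF}\Psi_j(c_j).
\]
By~\eqref{eq:err}, $\varepsilon_k$ equals $d_k$ plus the left side of~\eqref{eq:plan}. The controller then adds increments $\tilde c_i$ to $c_{k+i}$, for $1\le i\le q$. They have $\deg\tilde c_i<s_i$ and solve
\begin{equation}\label{eq:update}
\sum_{i=1}^qe^{-iTF}\bigl[\Psi_{k+i}(c_{k+i}+\tilde c_i)-\Psi_{k+i}(c_{k+i})\bigr]=-\varepsilon_k .
\end{equation}
After this update,~\eqref{eq:plan} holds at $k+1$. The solution to be used is constructed in the next proof.

The $\ST$ and $\ET$ controllers have a start-up phase. They use the $\TT$ sequence $(s_k)$ until $\tau_{k_0}$, where $k_0=N+1$. At $\tau_{k_0}$ they reset the plan to zero, and from then on they use their own sequence.

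\section{ANALYSIS OF EVENT-TRIGGERED CONTROLLERS}

We analyze this design, then prove lower bounds for arbitrary schemes, and finally combine the two.

\subsection{Performance of the Proposed Controller}

\begin{prop}\label{prop:upper}\thmtitle{Ultimate bound of the design}
For each class, $R$ and $R'$ can be chosen so that the design is well defined, belongs to that class, and satisfies $|t_k-kT|\le\frac12$. The state and the input are globally uniformly ultimately bounded by $T^Ce^{E_*T}$.
\end{prop}

\begin{proof}
With the $\TT$ sequence, all $c_j^\sharp$ vanish and~\eqref{eq:update} is linear. Lemma~\ref{lem:interp}, with $v_0=-\varepsilon_k$ and the other $v_i$ zero, solves it. Only $\varepsilon_0$ depends on $x(0)$, $R$ and $R'$, and it affects only $c_1,\dots,c_N$. All later residuals equal $d_k$. Hence $|c_j|\le N\kappa e^{E_\TT T}\bar d$ for $j>N$. By~\eqref{eq:plan}, $\norm{e_{k_0}}\le W$ for a number $W$ that is independent of $x(0)$, $R$ and $R'$.

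Now consider $\ST$ or $\ET$ after the reset. Put $\bar\varepsilon_{k_0}=W+\bar d$, and $\bar\varepsilon_k=\bar d$ for $k>k_0$. For $j>k_0$, let
\[
\beta_j=q\kappa\sigma_q\max\{\bar\varepsilon_k:\max\{k_0,j-q\}\le k<j\}.
\]
Choose $C_0\ge2$ such that $\norm{\mathcal N'(c)}\le C_0|c|/2$ for $|c|\le1$. Set $R=C_0q\kappa^2\sigma_q\bar d$. Then
\begin{equation}\label{eq:rho}
|\rho_j|\ge C_0\kappa\beta_j
\end{equation}
for $j>k_0+q$. Choose $R'$ so large that~\eqref{eq:rho} holds for all $j>k_0$. On the ball $|c|\le\beta_j$, the map $\mathcal N_j(c)=\rho_j\mathcal N(c/\rho_j)$ then has Lipschitz constant at most $1/(2\kappa)$, and $|c^\sharp/\rho_j|\le\frac12$.

We show by induction on $k\ge k_0$ that~\eqref{eq:update} has a solution in the ball
\begin{equation}\label{eq:ball}
\max_i|\tilde c_i|/\sigma_i\le\kappa\bar\varepsilon_k .
\end{equation}
The reset, or the previous update, gives $\norm{\varepsilon_k}\le\bar\varepsilon_k$. Each $c_j$ is updated at most $q$ times. So for every $\tilde c$ in~\eqref{eq:ball}, both $c_{k+i}$ and $c_{k+i}+\tilde c_i$ have norm at most $\beta_{k+i}$. Send $\tilde c$ to the output of Lemma~\ref{lem:interp} for
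\[
v_0=-\varepsilon_k,\quad v_i=\mathcal N_{k+i}(c_{k+i})-\mathcal N_{k+i}(c_{k+i}+\tilde c_i).
\]
By~\eqref{eq:weights}, this map preserves the ball~\eqref{eq:ball} and is a $\frac12$-contraction in its norm. Its fixed point solves~\eqref{eq:update}. This completes the induction and gives $|t_j-jT|\le\frac12$.

For $\ET$, $c_k$ is final at $\tau_k\le t_k$, so the scheme is causal. For $\ST$, $\deg\tilde c_1<r$, so the last update of $c_{k+1}$ does not change $c^\sharp_{k+1}$. Thus $t_{k+1}$ is known at $t_k$.

In every class, $|c_k|$, $|\rho_k|$ and $\norm{y_k^\circ}$ are at most $T^Ce^{E_*T}$ beyond an index that does not depend on $x(0)$ or $d$. By~\eqref{eq:ETR} and~\eqref{eq:plan}, so are $|a_k|$ and $\norm{e_k}$. Integrating~\eqref{eq:y} backwards from $\tau_{k+1}$ bounds $y$ on $[\tau_k,\tau_{k+1})$ at the cost of another factor $T^C$. The rest of $\bar x$ obeys an exponentially stable equation, driven by $d$ and by jumps of size $O(|a_k|)$ that are at least one time unit apart. Its transient is bounded in terms of $\norm{x(0)}$ and $T$, and decays exponentially. The bound on $\bar x$ follows.
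\end{proof}

\subsection{Lower Bounds for Arbitrary Schemes}

Let $\Pi:\real^n\to\real^\nu$ give the unstable spectral component, with $\Pi A=A_+\Pi$, and let $\Pi^\dagger$ be a right inverse of $\Pi$. Put $v=\psi(A_+)^{-1}\Pi b$ and $\Kr_s=\operatorname{span}\{A_+^jv:0\le j<s\}$. The pair $(A_+,v)$ is controllable. For any scheme and $t\in[t_k,t_{k+1})$, define
\[
z(t)=\Pi x(t)+\int_0^\infty e^{-\tau A_+}\Pi b\,u_k(t+\tau)\,d\tau ,
\]
where $u_k$ is continued beyond $t_{k+1}$ by its formula. We call $(a,a+1]$ \emph{quiet} if it contains no event.

\begin{lem}\label{lem:z}\thmtitle{Reduction to jumps}
Between events, $\dot z=A_+z+\Pi d$. The jump $\zeta_k$ of $z$ at $t_k$ lies in $\Kr_r$. If $(a,a+1]$ is quiet, then $\norm{z}\le C\sup_{[a,a+1]}(\norm x+\norm d)$ on $[a,a+1]$.
\end{lem}

\begin{proof}
The integral converges by (A2), and differentiation gives the first statement. The Laplace transform of a solution of $\psi(d/dt)\phi=0$ is $c/\psi$ with $\deg c<r$. So the integral equals $c(A_+)v\in\Kr_r$, which gives the second statement. Finally, integrating~\eqref{eq:sys} bounds $\max_{t\in[a,a+1]}|\int_a^tu|$ by $C\sup(\norm x+\norm d)$. This maximum is a norm on the finite-dimensional, translation-invariant solution space. It therefore bounds the integral in the definition of $z$.
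\end{proof}

Fix a small cube $Q=[-c_0,c_0]^\nu$. For $w\in Q$, the \emph{pulse} $w$ at time $\ell$ is the disturbance $d(t)=\Pi^\dagger e^{(t-\ell)A_+}w$ on $[\ell,\ell+1)$. We choose $c_0$ so that all pulses satisfy $\norm d\le1$. If pulses $w_\ell,w_{\ell+1},\dots$ are applied, then for every integer $m\ge1$,
\begin{multline}\label{eq:z}
e^{-mA_+}z(\ell+m)=z(\ell)+\sum_{j=0}^{m-1}e^{-jA_+}w_{\ell+j}\\
+\sum_{\ell<t_k\le\ell+m}e^{-(t_k-\ell)A_+}\zeta_k .
\end{multline}

The next lemma supplies a linear functional that removes the last sum. It uses the Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ}. For $h,\tau\in\real^l$, let
\[
\mathcal I(h,\tau)=\int_{U(l)}\exp\Bigl(-\sum_{i,j}h_i|U_{ij}|^2\tau_j\Bigr)dU,
\]
where $dU$ is the Haar probability measure on the unitary group. The formula states that
\begin{equation}\label{eq:HCIZ}
V(-h)V(\tau)\,\mathcal I(h,\tau)=\det[e^{-h_i\tau_j}]\prod_{j<l}j!\,.
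\end{equation}
Suppose that $h$ is nonincreasing, $\tau$ is nondecreasing and $|\tau_j|\le m+1$, with $m\ge1$. Then
\begin{equation}\label{eq:Ibound}
C^{-1}m^{-l^2}\le e^{\sum_ih_i\tau_i}\,\mathcal I(h,\tau)\le1 .
\end{equation}
Indeed, $(|U_{ij}|^2)$ is doubly stochastic. By Birkhoff's theorem and the rearrangement inequality, the sum in the integrand is least at $U=I$. It changes by $O(1)$ on the ball of radius $1/m$ about $I$, which has measure at least $C^{-1}m^{-l^2}$.

\begin{lem}\label{lem:dual}\thmtitle{An annihilating functional}
Let the unstable eigenvalues be real. Let $1\le l\le\nu$ and $0=\tau_0\le\tau_1\le\dots\le\tau_l=m$, with $m\ge1$. There is a row vector $\omega$ with $\omega e^{A_+}v=1$ such that $t\mapsto\omega e^{-tA_+}v$ vanishes at $\tau_1,\dots,\tau_{l-1}$, counting multiplicity, and
\[
\norm{\omega e^{-mA_+}}\le Cm^C\exp\Bigl(-\sum_{i=1}^lh_i(\tau_i-\tau_{i-1})\Bigr).
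\]
\end{lem}

\begin{proof}
With $h=(h_1,\dots,h_l)$, define
\[
f(t)=\mathcal I\bigl(h,(\tau_1,\dots,\tau_{l-1},t)\bigr)\prod_{j=1}^{l-1}(t-\tau_j).
\]
For distinct $h_i$ and distinct $\tau_j$,~\eqref{eq:HCIZ} shows that $\prod_{i\le l}(d/dt+h_i)f=0$. Since $f$ is smooth in $(h,\tau,t)$, this holds in all cases. By controllability, $f(t)=\omega e^{-tA_+}v$ for some $\omega$, and $\norm{\omega e^{-mA_+}}\le C\max_{[m,m+1]}|f|$.

The function $\mathcal I$ is symmetric in the entries of $\tau$. So~\eqref{eq:Ibound} gives
\begin{align*}
|f(-1)|&\ge C^{-1}m^{-l^2}e^{-\sum_ih_i\tau_{i-1}},\\
\max_{[m,m+1]}|f|&\le(m+1)^{l-1}e^{-\sum_ih_i\tau_i}.
\end{align*}
Dividing $\omega$ by $f(-1)$ finishes the proof.
\end{proof}

For a sequence $(s_k)$, with $\eta_k$ as in~\eqref{eq:E}, we measure the sparsity of the events after time $\ell$ by
\[
X(\ell)=\int_\ell^\infty\eta_{J(t)-J(\ell)}\,dt .
\]
Note that $\eta_k$ is nonincreasing and vanishes for $k\ge\nu$.

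Suppose that $X(\ell)>y\ge\nu h_1$. Then there is an integer $m\in[1,y/h_\nu]$ with the following two properties. First, $(\ell+m-1,\ell+m]$ is quiet. Second, let $\ell+\theta_1<\dots<\ell+\theta_q$ be the events in $(\ell,\ell+m]$, where $q$ now denotes their number. With $\theta_0=0$ and $\theta_{q+1}=m$,
\begin{equation}\label{eq:window}
i_q\le\nu,\qquad\sum_{k=0}^q\eta_k(\theta_{k+1}-\theta_k)\ge y-\nu h_1 .
\end{equation}
To see this, let the integral defining $X(\ell)$ reach $y$ at time $\ell+t$. The integrand is still positive there. So $\nu\le t\le y/h_\nu$, and fewer than $\nu$ events have occurred since $\ell$. One of the last $\nu$ complete unit intervals is then quiet, and we let $\ell+m$ be its endpoint.

Given~\eqref{eq:window}, apply Lemma~\ref{lem:dual} with $l=i_q$ and with each $\theta_k$, $1\le k\le q$, repeated $s_k$ times. This yields a row vector $\omega$ with
\begin{equation}\label{eq:omega}
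\begin{gathered}
\omega e^{A_+}v=1,\qquad\norm{\omega e^{-mA_+}}\le Cy^Ce^{-y},\\
\omega e^{-\theta_kA_+}\Kr_{s_k}=\{0\},\quad1\le k\le q .
\end{gathered}
\end{equation}

Now fix a scheme with gain at most $\gamma$, where $\gamma\ge1$ is finite. Take $x(0)=0$ and apply independent pulses $w_0,w_1,\dots$, uniform on $Q$, at the integer times. By causality, $z(\ell)$ depends only on $w_0,\dots,w_{\ell-1}$. Let $G_\ell$ be the set of outcomes with $\norm{x(t)}\le2\gamma$ for all $t\ge\ell$. Every outcome lies in $G_\ell$ for all large $\ell$.

The event times range over a continuum, so we cannot take a union bound over them. We use instead four standard facts about sets and maps definable in the o-minimal structure $\real_{\mathrm{an},\exp}$. This structure contains polynomials, the real exponential, and analytic functions restricted to compact boxes. See~\cite{DM} for the first three facts and~\cite{YC} for the covering bound.
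\begin{enumerate}[label=(O\arabic*),align=left]
\item A definable family of nonempty sets has a definable selection.
\item A definable map on a subset of $\real^\nu$ is $C^1$ on an open set whose complement in the domain has measure zero.
\item In a definable family of real functions of one variable, each domain splits into a uniformly bounded number of points and intervals of monotonicity.
\item Definable maps do not raise dimension. A bounded definable set of dimension $j$ is covered by $O(\epsilon^{-j})$ balls of radius $\epsilon\le1$.
\end{enumerate}
The scheme itself is not assumed to be definable.

\begin{lem}\label{lem:tail}\thmtitle{Sparse events are unlikely}
Let the unstable eigenvalues be real, and let $(s_k)$ be the sequence of a class containing the scheme. For all integers $\ell\ge0$ and all $y\ge\nu h_1$,
\begin{equation}\label{eq:tail}
\Pr\bigl(\{X(\ell)>y\}\cap G_\ell\bigr)\le C\gamma y^Ce^{-y}.
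\end{equation}
For arbitrary eigenvalues and any scheme,~\eqref{eq:tail} holds for the sequence $s_k\equiv\nu$.
\end{lem}

\begin{proof}
Condition on all pulses except $w_\ell$. Fix $m$ and $q$ in~\eqref{eq:window}, for which there are $O(y)$ choices. Call $\theta_k$ \emph{frozen} if $s_k=r$. For $\TT$ and $\ST$, the frozen times are determined by the conditioning. For $\CT$, they have at most $(1+m/\Delta_0)^q$ possible values, and we fix one. For $\ET$, no time is frozen.

By~\eqref{eq:z} and Lemma~\ref{lem:z}, $w_\ell$ must lie in the set $\Omega$ of all $w\in Q$ of the form
\begin{equation}\label{eq:rep}
w=a+e^{-mA_+}\xi-\sum_{k=1}^qe^{-\theta_kA_+}\zeta_k .
\end{equation}
Here $a$ is fixed by the conditioning, $\norm\xi\le C\gamma$, and $\zeta_k\in\Kr_r$. The times are ordered, satisfy~\eqref{eq:window}, and take the fixed values where frozen. It suffices to prove $\operatorname{vol}\Omega\le C\gamma y^Ce^{-y}$.

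The eigenvalues of $A_+$ are real. So these conditions are definable jointly in the variables and in the parameters $a$, $m$, $\gamma$, $y$ and the frozen times. By (O1), we can select a representation $(\xi,\zeta,\theta)$ as a definable function of $w$ and the parameters. Fix the parameters. By (O2), the selection is $C^1$ on an open set $\Omega'\subset\Omega$ of full measure. By (O3), on each line parallel to an axis, each entry of $\xi$ has a bounded number of monotone pieces. This bound does not depend on the parameters. Since $\norm\xi\le C\gamma$, Fubini's theorem gives
\begin{equation}\label{eq:BV}
\int_{\Omega'}\norm{\xi'(w)}\,dw\le C\gamma ,
\end{equation}
where the prime denotes the Jacobian.

Differentiating~\eqref{eq:rep} at $w\in\Omega'$ gives
\[
I=e^{-mA_+}\xi'-\sum_{k=1}^qe^{-\theta_kA_+}\bigl(\zeta_k'-A_+\zeta_k\theta_k'\bigr).
\]
The columns of the $k$th bracket lie in $\Kr_{r+1}$, and in $\Kr_r$ if $\theta_k$ is frozen. In both cases they lie in $\Kr_{s_k}$. Multiply on the left by the vector $\omega$ of~\eqref{eq:omega} for the times $\theta(w)$. We obtain $\omega=\omega e^{-mA_+}\xi'$. Since $\norm\omega\ge1/C$, it follows that $1\le Cy^Ce^{-y}\norm{\xi'(w)}$. Integrating over $\Omega'$ and using~\eqref{eq:BV} proves the volume bound.

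If $s_k\equiv\nu$, then~\eqref{eq:window} forces $q=0$. Let $\omega$ be a nonzero real or imaginary part of a left eigenvector of $A_+$ whose eigenvalue has real part $h_1$. Then $\norm{\omega e^{-mA_+}}\le Ce^{-h_1m}\le Ce^{-y}$. So $\Omega$ lies in a slab of width $C\gamma e^{-y}$.
\end{proof}

\begin{prop}\label{prop:avg}\thmtitle{From the tail bound to the AIET}
Suppose that the scheme has AIET at least $T$, and that one of the two cases of Lemma~\ref{lem:tail} applies. Let $E=\sum_k\eta_k$. Then the gain is at least $T^{-C}e^{ET}$.
\end{prop}

\begin{proof}
Let $\gamma$ be the maximum of the gain and a large constant, and put $L=\log\gamma$. Integrating~\eqref{eq:tail} shows that, for a suitable $y_0=L+C\log L$,
\[
\mathbb E\bigl[(X(\ell)-y_0)^+\mathbf 1_{G_\ell}\bigr]\le1/L\quad\text{for all }\ell .
\]
In particular, there are almost surely infinitely many events, and so every $X(\ell)$ is finite. By Fatou's lemma, some such outcome satisfies
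\begin{equation}\label{eq:fatou}
\liminf_{K\to\infty}\frac1K\sum_{\ell=0}^K(X(\ell)-y_0)^+\le\frac1L .
\end{equation}

Fix this outcome. We have $X(t_k)=\sum_{j<\nu}\eta_j(t_{k+j+1}-t_{k+j})$. Summing over $t_k\le K$ and telescoping gives at least $E(K-t_\nu)$. On the other hand, $X(t_k)\le h_1+X(\lceil t_k\rceil)$, because $\eta_j$ is nonincreasing. Also $X(t_k)\le h_1$ whenever $t_{k+\nu}\le\lceil t_k\rceil$, and this condition fails for at most $\nu$ indices with a given value of $\lceil t_k\rceil$. Hence
\[
E(K-t_\nu)\le(y_0+h_1)J(K)+\nu\sum_{\ell=0}^K(X(\ell)-y_0)^+ .
\]
Dividing by $K$ and using~\eqref{eq:fatou} gives $E\le(y_0+h_1)/T+\nu/L$. As $L$ is large, this first implies $T\le CL$, and then $ET\le L+C\log L$. Therefore $L\ge ET-C\log T$. For large $T$, this forces $\gamma$ to be the gain itself.
\end{proof}

\begin{prop}\label{prop:entropy}\thmtitle{A bound for arbitrary eigenvalues}
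Let $s=r$ for $\TT$ and $\CT$, and $s=r+1$ for $\ST$ and $\ET$. Every scheme of the class with AIET at least $T$ has gain at least $T^{-C}e^{HT/s}$.
\end{prop}

\begin{proof}
Choose $\ell_0$ with $\Pr(G_{\ell_0})\ge\frac12$. Consider the $K$ unit intervals that follow $\ell_0$, and put $\bar J=\lceil K/(T-1)\rceil$. For large $K$, with probability at least $\frac14$, $G_{\ell_0}$ occurs and these intervals contain at most $\bar J$ events. We bound this probability from above.

There are at most $\binom{K+\bar J}{\bar J}\le(eT)^{\bar J}$ possibilities for the numbers of events in the intervals. Fix one. Let $(\alpha_j,\beta_j]$, $1\le j\le P$, be the maximal runs of quiet intervals. Then $P\le\bar J+1$, and the runs have total length at least $K-\bar J$. Let $n_j$ be the number of events between runs $j$ and $j+1$. These events lie in $(\beta_j,\beta_j+n_j]$. Put
\[
\chi_j=\sum_{\beta_j<t_k\le\alpha_{j+1}}e^{-(t_k-\beta_j)A_+}\zeta_k .
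\]
By~\eqref{eq:z} and Lemma~\ref{lem:z}, $\norm{\chi_j}\le C\gamma$.

We claim that the possible values of $\chi_j$ are covered by $C\gamma^{sn_j}$ unit balls. This is clear if $n_j\ge\nu$. Otherwise, for $\TT$ and $\CT$, $\chi_j$ lies in a bounded number of subspaces of dimension at most $rn_j$. For $\ST$ and $\ET$, it lies in the definable cone
\[
\Bigl\{\textstyle\sum_{k\le n_j}e^{-\theta_kA_+}\zeta_k:\ \theta_k\in[0,\nu],\ \zeta_k\in\Kr_r\Bigr\},
\]
which has dimension at most $(r+1)n_j$. Applying (O4) to the part of this cone in the unit ball and rescaling proves the claim.

Similarly, $z(\beta_P)$ lies in one of $C\gamma^\nu$ unit balls. Fix the balls containing $z(\beta_P)$ and all $\chi_j$. There are at most $C^{\bar J+1}\gamma^{s\bar J+\nu}$ choices. Apply~\eqref{eq:z} between $\beta_j$ and $\beta_P$, and use $\sum_{m\ge0}\norm{e^{-mA_+}}<\infty$. This shows that each $z(\beta_j)$ is within distance $C$ of a point $\hat z_j$ determined by our choices. Since run $j$ has no events,
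\[
\Bigl\|e^{(\beta_j-\alpha_j)A_+}\Bigl(z(\alpha_j)+\sum_{\ell=\alpha_j}^{\beta_j-1}e^{-(\ell-\alpha_j)A_+}w_\ell\Bigr)-\hat z_j\Bigr\|\le C .
\]
This inequality involves only pulses before $\beta_j$. Given the other pulses, it confines $w_{\alpha_j}$ to a set of volume $Ce^{-H(\beta_j-\alpha_j)}$. Conditioning run by run and summing over all choices gives
\[
\tfrac14\le(eT)^{\bar J}C^{\bar J+1}\gamma^{s\bar J+\nu}e^{-H(K-\bar J)} .
\]
Take logarithms, divide by $\bar J$ and let $K\to\infty$. We get $H(T-2)\le s\log\gamma+\log T+C$.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:main}\thmtitle{Least ultimate bound for long inter-event times}
Assume (A1) and (A2), and let $*$ be one of the four classes. The exponents~\eqref{eq:E} are
\begin{align*}
E_\TT=E_\CT&=h_1+\textstyle\sum_{k\ge1}h_{kr+1},\\
E_\ST&=h_1+\textstyle\sum_{k\ge1}h_{k(r+1)},\\
E_\ET&=h_1+\textstyle\sum_{k\ge1}h_{k(r+1)+1}.
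\end{align*}
The following statements hold for all large $T$.
\begin{itemize}
\item If the unstable eigenvalues are real, then
\[
T^{-C}e^{E_*T}\le\Gamma^{\mathrm{av}}_*(T)\le\Gamma^{\min}_*(T)\le T^Ce^{E_*T}.
\]
In particular, event-triggering with $r$ coefficients has the same exponent as time-triggering with $r+1$.
\item For arbitrary eigenvalues, the upper bound still holds. The lower bound holds with $E_*$ replaced by $\max\{h_1,H/s\}$, where $s$ is as in Proposition~\ref{prop:entropy}.
\end{itemize}
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:upper} with a nominal period in $[T+1,T+2]$. The resulting MIET is at least $T$, which gives the upper bound. For real unstable eigenvalues, the lower bound is Proposition~\ref{prop:avg}. For arbitrary eigenvalues, the same proposition with $s_k\equiv\nu$ gives the exponent $h_1$, and Proposition~\ref{prop:entropy} gives $H/s$.
\end{proof}

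Equivalently, for real unstable eigenvalues, the longest MIET or AIET compatible with a large gain $\gamma$ is $(\log\gamma)/E_*+O(\log\log\gamma)$. Within (A2), the leading term depends on the basis only through its dimension.

\begin{cor}\label{cor:zoh}\thmtitle{Zero-order hold, arbitrary eigenvalues}
Assume (A1) and use a ZOH. Under either inter-event constraint, $\Gamma_\TT(T)=e^{HT+O(\log T)}$ and
\[
T^{-C}e^{HT/2}\le\Gamma_\ET(T)\le T^Ce^{(h_1+h_3+h_5+\cdots)T}.
\]
If $\nu\ge2$, then $\Gamma_\TT/\Gamma_\ET$ grows exponentially. If no unstable eigenvalue is real, then $\Gamma_\ET(T)=e^{HT/2+O(\log T)}$.
\end{cor}

\begin{proof}
Put $r=1$ in the second part of Theorem~\ref{thm:main}. In the last case, $h_{2j-1}=h_{2j}$ for all $j$.
\end{proof}

The $\ST$ and $\ET$ designs oscillate even when $d=0$. We now show that the improvement cannot be had if the plant is allowed to come to rest. Call a scheme \emph{settling} if $x(t)\to0$ whenever $d$ has bounded support. Every input-to-state stabilizing scheme is settling.

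\begin{thm}\label{thm:settle}\thmtitle{Settling schemes have the periodic exponent}
Assume (A1) and (A2), and let the unstable eigenvalues be real. The infimum of the gain over settling event-triggered schemes with MIET at least $T$ is $e^{E_\TT T+O(\log T)}$.
\end{thm}

\begin{proof}
The periodic design is settling, since its plan and $y$ vanish finitely many events after the disturbance stops. This gives the upper bound.

For the lower bound, fix a settling scheme with MIET at least $T>2$. We build a disturbance in stages. At the start of each stage, $d$ vanishes after some time $a$, and $z(a)\ne0$. A suitable pulse at time $0$ achieves this with $a=1$.

If no further pulse is applied, then $x\to0$, and so $z\to0$ by Lemma~\ref{lem:z}. Nonzero solutions of $\dot z=A_+z$ diverge. Hence there is an event after $a$, and if there is a last event, then $z=0$ there. In either case, some event time $\ell>a$ has $\norm{z(\ell)}$ as small as we wish.

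Fix $c_1>0$ such that $\bar w=c_1e^{A_+}v$ is interior to $Q$. Choose $\ell$ with $\bar w-z(\ell)\in Q$, and apply this pulse at time $\ell$. For the $\TT$ sequence, the MIET gives $X(\ell)\ge E_\TT T$. Take $m$ and $\omega$ as in~\eqref{eq:window} and~\eqref{eq:omega}, for the actual event times and $y=E_\TT T-1$. Multiplying~\eqref{eq:z} by $\omega$ gives
\[
c_1=\omega e^{-mA_+}z(\ell+m)\le T^Ce^{-E_\TT T}\norm{z(\ell+m)} .
\]
By Lemma~\ref{lem:z}, $\norm x\ge T^{-C}e^{E_\TT T}$ somewhere in $[\ell+m-1,\ell+m]$. Start the next stage with $a=\ell+m$. By causality, later stages do not alter this peak. The resulting disturbance is admissible and produces such peaks at arbitrarily late times.
\end{proof}

Finally, we return to the discrete-time model of~\cite{RPT}.

\begin{cor}\label{cor:dt}\thmtitle{Discrete time}
Consider $x(t+1)=Ax(t)+bu(t)+d(t)$, with $\norm{d(t)}\le D$, a stabilizable pair $(A,b)$, and scalar polynomial inputs of degree at most $p$ between events. Suppose that every eigenvalue of modulus at least one is real and positive. Let $\mu_1\ge\dots\ge\mu_\nu$, $\nu\ge1$, be those greater than one, and put $\mu_i=1$ for $i>\nu$. Over all causal schemes with MIET, or AIET, at least the integer $T$, the infimum of the gain is
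\[
(\mu_1\,\mu_{p+2}\,\mu_{2p+3}\cdots)^T\,e^{O(\log T)} .
\]
\end{cor}

\begin{proof}
For the lower bound, let each step last $1/r$ time units, and write the unstable part of $A$ as $S=e^{A_+/r}$, with $A_+$ having real eigenvalues. Define
\[
z(t)=\Pi x(t)+\sum_{j\ge0}S^{-j-1}\Pi b\,u_k(t+j/r).
\]
Between events, $z(t+1/r)=Sz(t)+\Pi d(t)$. The generating function of a polynomial sequence of degree at most $p$ is $c(\xi)/(1-\xi)^r$, with $\deg c<r$. So the jumps of $z$ lie in the span of $S^{-j}v$, $0\le j<r$, where now $v=(I-S^{-1})^{-r}S^{-1}\Pi b$. The pair $(A_+,v)$ is again controllable.

A quiet unit interval contains $r$ input samples, which determine $u_k$. Hence the bound in Lemma~\ref{lem:z} holds. Let the pulse $w$ consist of $d=\Pi^\dagger Sw$ in the first step only. Then~\eqref{eq:z} holds. To obtain~\eqref{eq:omega} for the new jump space, apply Lemma~\ref{lem:dual} to the zeros $\theta_k+j/r$, $0\le j<r$. These are at most $m$, because the last interval is quiet. Each $\tau_i$ moves by less than one, which changes only the constant. The proofs of Lemma~\ref{lem:tail} for $\CT$ and of Proposition~\ref{prop:avg} now apply unchanged.

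For the upper bound, use unit steps and augment $x$ by $u$ and its first $p$ forward differences. As in Section~\ref{sec:design}, the part that is not asymptotically stable is a controllable pair $(e^F,g)$, and the jumps span $e^{jF}g$, $0\le j<r$. The eigenvalues of $F$ are $h_i=\log\mu_i$. The columns of $M(T)$ in Lemma~\ref{lem:interp} now belong to the functions $e^{-(kT-j)\lambda}$, $j<|B_k|$. Let $\tau$ list the distinct integers $kT-j$. The confluent limit of~\eqref{eq:HCIZ} shows that $|\det M(T)|$ is a positive constant times $|V(\tau)|\,\mathcal I(h,\tau)$. By~\eqref{eq:Ibound}, this is at least $T^{-C}e^{-T\sum_ik(i)h_i}$ for every large integer $T$. This estimate replaces Steps 1 and 2. Step 3 and the periodic case of Proposition~\ref{prop:upper} are unchanged, with sums in place of integrals.
\end{proof}

\begin{rem}
The advantage of event-triggering needs precise, but not exact, timing. Rounding $t_k$ by at most $1/|\rho_k|$ changes the bracket in~\eqref{eq:err} by $O(1)$, which can be absorbed in $\bar d$. In steady state, a resolution of $T^{-C}e^{-E_*T}$ therefore suffices. By the $\CT$ case of Theorem~\ref{thm:main}, a fixed resolution gives no improvement of the exponent when the unstable eigenvalues are real. \remend
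\end{rem}

\begin{rem}
By Proposition~\ref{prop:entropy}, a time-triggered or clocked scheme with large gain $\gamma$ sends, in the worst case, at least $(1-o(1))H/\log\gamma$ coefficients per unit time. The periodic ZOH attains this rate. In these two classes, a richer basis can thus save packets, but asymptotically it cannot save coefficients. \remend
\end{rem}

\section{NUMERICAL EXAMPLES}

The values in this section are computed from the formulas above and do not come from simulation.

\textbf{Example 1:} Let $A=\operatorname{diag}(2,1)$ and $b=[2\ \ 1]^\top$, with a ZOH. By Theorem~\ref{thm:main}, the least gain is $e^{3T+O(\log T)}$ for time- and self-triggering, and $e^{2T+O(\log T)}$ for event-triggering.

The mechanism is visible in the variables $z_i=x_i+u$, to both of which an event adds the same number. A disturbance makes $z_1$ uncertain by about $e^{2T}$ at the next event. If the time of that event is fixed, cancelling $z_1$ transfers this uncertainty to $z_2$, where it grows by another factor $e^T$. Now suppose instead that an interval starts at $z=(K,Ke^T)$, with $K$ a large multiple of $D$. For every admissible disturbance, the two coordinates meet at a time $T+O(D/K)$. At that moment a single number cancels both.

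\textbf{Example 2:} Let a stabilizable single-input plant have the unstable eigenvalues $6,5,4,3,2,1$. Table~\ref{tab:E} lists its exponents. The event-triggered row is the time-triggered row shifted by one degree. For a given large ultimate bound, event-triggering lengthens the inter-event time of the ZOH by a factor approaching $21/12$.

\begin{table}[h]
\centering
\caption{Exponents $E_*$ for Example 2.}\label{tab:E}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\textbf{Degree $p$} & 0 & 1 & 2 & 3 & 4 & 5\\ \hline
\textbf{Time-triggered or clocked} & 21 & 12 & 9 & 8 & 7 & 6\\ \hline
\textbf{Self-triggered} & 15 & 11 & 9 & 8 & 7 & 6\\ \hline
\textbf{Event-triggered} & 12 & 9 & 8 & 7 & 6 & 6\\ \hline
\end{tabular}
\end{table}

\textbf{Example 3:} The discrete-time plant simulated in~\cite{RPT} has the eigenvalues $0.7$, $0.8$ and $1.2$. By Corollary~\ref{cor:dt}, its least gain is $1.2^{T}e^{O(\log T)}$ for every fixed degree. The degree affects the exponent only when there are at least two unstable modes.

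\section{CONCLUSION}

For single-input linear systems with real unstable eigenvalues, we determined the exponential trade-off between the ultimate bound and the inter-event time under time-, self- and event-triggered parameterized control. A freely chosen event time has the value of exactly one coefficient. Realizing that value requires fine timing and, under a minimum inter-event time, a controller that does not always let the plant settle. For arbitrary eigenvalues we proved upper and lower bounds, which separate event-triggering from time-triggering for the ZOH whenever there are at least two unstable modes. These bounds do not match in general. The exact exponents for general complex spectra and for several inputs remain open, as do the polynomial factors.

\end{document}
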